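# A Cube-Root Law for Smoothed Functional Algorithms on Integer Staffing Levels with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed functional (SF) algorithms for staffing perturb a continuous worker parameter, round it to integers, and form a gradient estimate from two simulations. We ask how far from optimal a rest point of the mean update can be. Let the parameter range over $[0,W]^N$, where $2\le N\le W$. Let the cost be convex and 1-Lipschitz on $\mathbb R^N$, and observable only on $\mathbb Z^N$. We show that with smoothing parameter $(W\sqrt N)^{1/3}$, both Gaussian and untruncated Cauchy perturbations give an error of $O(N^{2/3}W^{1/3})$. Treating rounding as a bounded error gives only $O(N^{3/4}W^{1/2})$. We prove a lower bound, matching in both $N$ and $W$, for every gradient estimate whose mean is linear in the cost, whatever its number of simulations. Among Student perturbations, for fixed $N$, the order $W^{1/3}$ is attainable exactly when the tail is no heavier than Cauchy. A fixed smoothing parameter can leave local minima whose error grows linearly in $W$. Finally, we carry the upper bound over to a primal-dual algorithm for convex constraints and unbiased simulations of bounded variance.

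**Keywords:** Discrete simulation optimization, smoothed functional algorithms, Gaussian and Cauchy perturbations, generalized projection, minimax lower bounds

## 1 Introduction

A service provider has to decide how many workers to place in each combination of shift and skill. The cost of a decision is usually available only through a simulator, which accepts whole numbers of workers. Prasad et al. [2012] approach this problem by tuning a continuous parameter $\theta$. They simulate at $\Pi(\theta)$ and $\Pi(\theta+\beta\eta)$, where $\Pi$ rounds to integers, $\eta$ is a Gaussian or truncated Cauchy vector, and $\beta$ controls the smoothing. Their analysis concerns convergence to stationary points for small $\beta$. Their experiments, run at $\beta=0.5$, slightly favour the heavier tail.

That analysis does not bound the cost of a stationary point. Convex costs are the natural case in which to look for such a bound, since they have no spurious stationary points of their own. Two questions arise.

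- How much accuracy is lost when smoothing is composed with rounding? Could another projection, or more simulations per update, avoid the loss?
- How do the scale and the tail of the perturbation affect the loss? The usual bound on smoothing bias is $\beta E|\eta|$, which is infinite for the Cauchy law.

We answer these questions for convex 1-Lipschitz costs on $\mathbb R^N$, with $\theta\in[0,W]^N$ and $2\le N\le W$. The worst-case error at a rest point of a well-tuned SF estimate has order $N^{2/3}W^{1/3}$, and no estimate that is linear in the cost does better. To attain the order $W^{1/3}$, the smoothing parameter has to grow with $W$. The Cauchy law attains the optimal order without truncation, and it has the heaviest tail in the Student family that does so.

## 2 Literature Survey

We review work on discrete simulation optimization and on smoothing, and then describe what is different here.

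### 2.1 Discrete Simulation Optimization

SF estimates go back to Katkovnik and Kulchitsky [1972], and Cauchy smoothing to Styblinski and Tang [1990]. Bhatnagar et al. [2011] handled discrete parameters through a randomized projection. Prasad et al. [2012] used a partly deterministic projection and truncated the Cauchy law to a box. Mondal et al. [2022] truncated it to a ball, for smooth costs of a continuous parameter.

For $L^\natural$-convex costs, Zhang et al. [2023] obtain global guarantees from subgradients of the Lovász extension. Convex staffing costs, such as those arising from the stochastic fluid model of Harrison and Zeevi [2005], are not required here to have that additional structure.

### 2.2 Smoothing of Convex Functions

Duchi et al. [2015] and Nesterov and Spokoiny [2017] analyse smoothing when the cost can be evaluated anywhere. Persistent evaluation errors are studied by Gasnikov et al. [2022] for nonsmooth costs and by Loginov et al. [2026] for highly smooth ones.

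Rounding can be regarded as an evaluation error of size $\sqrt N$. It then biases the Gaussian estimate by at most $\sqrt N/\beta$, which leads to the error bound $O(\sqrt N(\beta+W\sqrt N/\beta))$. At the best $\beta$ this is $O(N^{3/4}W^{1/2})$. We know of no better earlier bound for SF estimates on this class.

Bonito et al. [2026] show that multilinear interpolation of a convex Lipschitz function has $L_1$ error of second order in the mesh. They also separate linear from nonlinear recovery of convex functions. Our Lemma 6 is a weighted relative of their interpolation estimate and rests on the same fact, that a convex Lipschitz function has bounded total curvature along each line.

Our results differ from this work in three ways.

1. We bound the rounding bias of the gradient estimate by $O(\sqrt N/\beta^2)$, for deterministic as well as randomized projections.
2. We prove a matching lower bound for all linear estimates. Their weights may be signed, and they need not be gradients of any function.
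3. We replace the first-moment condition on the perturbation by a weaker tail condition, and prove that it is necessary among the Gaussian scale mixtures considered here.

The lower bound is specific to linear estimates. For example, the annealing method of Belloni et al. [2015] uses cost values nonlinearly, and its tolerance of bounded errors gives an accuracy independent of $W$.

## 3 The Setting

There are $N$ combinations of shift and skill, each with at most $W$ workers. Throughout, $N$ and $W$ are integers with $2\le N\le W$. Let $\mathcal D=\{0,\dots,W\}^N$ and $\bar{\mathcal D}=[0,W]^N$, and let $\bar\Pi$ be the nearest-point map onto $\bar{\mathcal D}$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption (A1)** Costs belong to the class $\mathcal C$ of convex 1-Lipschitz functions on $\mathbb R^N$. They can be simulated at the points of $\mathbb Z^N$ only.

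**Remark 1** A convex 1-Lipschitz cost $L$ given only on $\bar{\mathcal D}$ extends by
$$\min_{y\in\bar{\mathcal D}}\{L(y)+|x-y|_1\}=L(\bar\Pi x)+|x-\bar\Pi x|_1 .$$
The equality holds because $|x-y|_1=|x-\bar\Pi x|_1+|\bar\Pi x-y|_1$. The extension is convex and $\sqrt N$-Lipschitz, and its values on $\mathbb Z^N$ need simulations in $\mathcal D$ only. Our upper bounds then hold with an extra factor $\sqrt N$.

## 4 Problem Formulation

### 4.1 The Projection

We round by $\Pi_i(y)=\lfloor y_i+U_i\rfloor$, where the $U_i$ are fresh independent copies of a random variable $U$.

**Assumption (A2)** Either $U\equiv\frac12$, or $U$ has a density on $(0,1)$ that is symmetric about $\frac12$ and nondecreasing on $(0,\frac12]$.

A constant $U$ gives nearest-integer rounding, and a uniform $U$ gives the fully randomized projection. A density supported on $[\frac12-\zeta,\frac12+\zeta]$ gives the generalized projection of Prasad et al. [2012], with a symmetric S-shaped transition.

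### 4.2 The SF Gradient Estimate

**Assumption (A3)** The perturbation is $\eta=\rho Z$. Here $Z$ is standard Gaussian in $\mathbb R^N$, and $\rho>0$ is independent of $Z$ with $E\rho^{-2}\le1$.

The Gaussian law has $\rho=1$. The Student law with $\alpha>0$ degrees of freedom has $\rho^{-2}=\chi^2_\alpha/\alpha$, and $\alpha=1$ is the Cauchy law. We measure the tail by
$$\kappa=\sup_{t>0}\,t\,P(\rho>t).$$
Both the Gaussian and the Cauchy law have $\kappa\le1$. For Student laws, $P(\rho>t)$ has order $t^{-\alpha}$, so $\kappa<\infty$ exactly when $\alpha\ge1$.

The negative gradient of the log-density of $\eta$ is $s(\eta)=E[Z/\rho\mid\eta]$. It equals $\eta$ for the Gaussian law and $(N+1)\eta/(1+|\eta|^2)$ for the Cauchy law. The two-simulation estimate is
$$\hat g=\frac{s(\eta)}{\beta}\Big(L(\Pi(\theta+\beta\eta))-L(\Pi(\theta))\Big).\tag{1}$$
With $r=\beta\rho$, its mean is
$$g^\beta_\theta(L)=E\Big[\frac Zr\big(L(\Pi(\theta+rZ))-L(\theta)\big)\Big].\tag{2}$$
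The integrand has norm at most $|Z|(|Z|+\sqrt N/r)$, so (2) exists without truncation. Differentiating the Gaussian density conditionally on $\rho$ shows that (2) is the gradient of
$$F_\beta(\theta)=E\big[L(\Pi(\theta+\beta\eta))-L(\Pi(\beta\eta))\big].$$

### 4.3 The Error of an Estimate

A *linear estimate* is one whose mean has the form
$$g_\theta(L)=\sum_{n\in\mathbb Z^N}w_\theta(n)L(n),\qquad w_\theta(n)\in\mathbb R^N,\qquad\sum_n|w_\theta(n)|(1+|n|)<\infty .$$
The weights may depend arbitrarily on $\theta$, $N$ and $W$, but not on $L$. This class contains (2), finite differences of any order, rounded simultaneous perturbation estimates, and Lovász subgradients.

A point $\theta\in\bar{\mathcal D}$ is a *rest point* for $L$ if $\langle g_\theta(L),y-\theta\rangle\ge0$ for all $y\in\bar{\mathcal D}$. These are the equilibria of the projected descent ODE. The *error* of the estimate is
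$$\mathcal E(g)=\sup\Big\{L(\theta)-\min_{\bar{\mathcal D}}L:\ L\in\mathcal C,\ \theta\text{ is a rest point for }L\Big\}.$$
Measuring the integer gap $L(\Pi(\theta))-\min_{\mathcal D}L$ instead changes this by at most $2\sqrt N$.

## 5 Our Results

All proofs are in Appendix A.

### 5.1 Accuracy of the SF Estimates

**Theorem 1** *Assume (A1)–(A3) and $\kappa<\infty$. For all $\beta>0$, $L\in\mathcal C$ and $\theta,y\in\mathbb R^N$,*
$$\langle g^\beta_\theta(L),y-\theta\rangle\le L(y)-L(\theta)+\sqrt N\Big(2\kappa\beta+\frac{C|y-\theta|}{\beta^2}\Big).\tag{3}$$
*In particular, Gaussian and untruncated Cauchy perturbations with $\beta=(W\sqrt N)^{1/3}$ satisfy*
$$\mathcal E(g^\beta)\le CN^{2/3}W^{1/3}.$$
*Truncating the Cauchy vector to $[-W,W]^N$, as in Prasad et al. [2012], adds at most $CN\sqrt{\log N}$ to this bound.*

### 5.2 A Lower Bound for All Linear Estimates

**Theorem 2** *Let $2\le N\le W$. For every linear estimate there is a cost $L\in\mathcal C$ such that $g_{\theta}(L)=0$ at the centre $\theta$ of $\bar{\mathcal D}$, while*
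$$L(\theta)-\min_{\bar{\mathcal D}}L\ge cN^{2/3}W^{1/3}.$$

Thus $\inf_g\mathcal E(g)$ has order $N^{2/3}W^{1/3}$, and two simulations attain it. The condition $N\ge2$ is needed. In one dimension, $L(\lfloor\theta\rfloor+1)-L(\lfloor\theta\rfloor)$ is a subgradient at a point within distance one of $\theta$, so its error is at most 2.

### 5.3 The Scale and the Tail of the Perturbation

Theorem 2 does not assert that its rest point is stable. For SF estimates with too little smoothing, an explicit cost traps the descent.

**Theorem 3** *Under (A1)–(A3) there is $c_\rho>0$, depending only on the law of $\rho$, with the following property. Let $k$ be an even integer with $2\le k\le W/3$, let $j=\lfloor W/k\rfloor$, and put*
$$L(x)=\tfrac12\big(|x_1-x_2/k|+x_2/k^2\big),\qquad\theta^0=(j,jk,0,\dots,0).$$
*If $1+\beta\le c_\rho k$, then $L-\min_{\bar{\mathcal D}}L\ge W/(4k^2)$ along every continuous path in $\bar{\mathcal D}$ from $\theta^0$ on which $F_\beta$ does not increase. The same inequality holds at some local minimum of $F_\beta$ on $\bar{\mathcal D}$.*

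For a fixed $\beta$ one can fix $k$, so the error grows linearly in $W$. The same cost and starting point then work for all smaller $\beta$.

**Theorem 4** *Fix $N\ge2$ and laws of $U$ and $\rho$ satisfying (A2) and (A3). As $W\to\infty$, the quantity $W^{-1/3}\inf_{\beta>0}\mathcal E(g^\beta)$ stays between two positive constants if $\kappa<\infty$, and tends to infinity if $\kappa=\infty$. In particular, a Student law attains the order $W^{1/3}$ if and only if $\alpha\ge1$.*

### 5.4 The Constrained Algorithm

Let $J,G_1,\dots,G_M\in\mathcal C$, and suppose that
$$J^*=\min\{J(y):y\in\bar{\mathcal D},\ G(y)\le0\}$$
is feasible. Fix $\bar\lambda>0$ and let $\Delta=\{\lambda\in\mathbb R^M:\lambda\ge0,\ |\lambda|_1\le\bar\lambda\}$.

**Assumption (A4)** A simulation at $x$ returns $J(x)$ and $G(x)$ with errors. Given the past, the current perturbation and the current roundings, each error has mean zero and variance at most $\nu^2$.

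Put $V_1=(1+\bar\lambda)(4N+2\nu\sqrt N)$, and take $V_2>0$ with $V_2^2\ge\max_{\mathcal D}|G|^2+M\nu^2$.

**Algorithm 1**

*Input:* a horizon $T$, a point $\theta_1\in\bar{\mathcal D}$, and $\lambda_1=0$.

1. Set $\beta=(W\sqrt N)^{1/3}$, $b=W\sqrt N/(V_1\sqrt T)$ and $a=\bar\lambda/(V_2\sqrt T)$.
2. For $n=1,\dots,T$:
   - Draw a Gaussian or untruncated Cauchy vector $\eta_n$. Simulate at $\Pi(\theta_n)$ and $\Pi(\theta_n+\beta\eta_n)$.
   - Form $\hat g_n$ by (1) from the observed values of $J+\langle\lambda_n,G\rangle$. Let $\hat G_n$ be the observed constraint vector at $\Pi(\theta_n)$.
   - Set $\theta_{n+1}=\bar\Pi(\theta_n-b\hat g_n)$. Let $\lambda_{n+1}$ be the point of $\Delta$ nearest to $\lambda_n+a\hat G_n$.

*Output:* $X=\Pi\big(T^{-1}\sum_{n\le T}\theta_n\big)\in\mathcal D$.

**Theorem 5** *Under (A1), (A2) and (A4),*
$$E\Big[J(X)-J^*+\bar\lambda\max_jG_j(X)^+\Big]\le C(1+\bar\lambda)N^{2/3}W^{1/3}+\frac{W\sqrt N\,V_1+2\bar\lambda V_2}{\sqrt T}.$$

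If a Lagrange multiplier $\lambda^*$ exists, then $J-J^*\ge-|\lambda^*|_1\max_jG_j^+$ on $\bar{\mathcal D}$. For $\bar\lambda\ge1+|\lambda^*|_1$, the theorem therefore bounds the expected excess cost and the expected violation separately.

## 6 Conclusions

For convex 1-Lipschitz costs and $2\le N\le W$, the best worst-case accuracy at the rest points of a linear gradient estimate has order $N^{2/3}W^{1/3}$. Two-simulation SF estimates attain it, with nearest-integer rounding as well as with the other projections in (A2). By this criterion the Cauchy tail matches the Gaussian one in order, and every heavier Student tail is worse.

We have not optimized the constants or treated $W<N$. Theorem 5 assumes unbiased simulations, so it does not cover the Markov noise in the three-timescale recursions of Prasad et al. [2012]. When simulations are confined to $\mathcal D$, our bounds agree in $W$ but differ by the factor $\sqrt N$ of Remark 1.

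## References

A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In *Conference on Learning Theory*, 2015.

S. Bhatnagar, V. Mishra, and N. Hemachandra. Stochastic algorithms for discrete parameter simulation optimization. *IEEE Transactions on Automation Science and Engineering*, 8(4):780–793, 2011.

A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190, 2026.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5):2788–2806, 2015.

A. Gasnikov, A. Novitskii, V. Novitskii, F. Abdukhakimov, D. Kamzolov, A. Beznosikov, M. Takáč, P. Dvurechensky, and B. Gu. The power of first-order smooth optimization for black-box non-smooth problems. arXiv:2201.12289, 2022.

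J. M. Harrison and A. Zeevi. A method for staffing large call centers based on stochastic fluid models. *Manufacturing & Service Operations Management*, 7(1):20–36, 2005.

V. Y. Katkovnik and Y. U. Kulchitsky. Convergence of a class of random search algorithms. *Automation and Remote Control*, 8:81–87, 1972.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

A. Mondal, L. A. Prashanth, and S. Bhatnagar. A gradient smoothed functional algorithm with truncated Cauchy random perturbations for stochastic optimization. arXiv:2208.00290, 2022.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

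H. L. Prasad, L. A. Prashanth, S. Bhatnagar, and N. Desai. Adaptive smoothed functional algorithms for optimal staffing levels in service systems. Manuscript, October 2012.

M. A. Styblinski and T. S. Tang. Experiments in nonconvex optimization: stochastic approximation with function smoothing and simulated annealing. *Neural Networks*, 3(4):467–483, 1990.

H. Zhang, Z. Zheng, and J. Lavaei. Gradient-based algorithms for convex discrete optimization via simulation. *Operations Research*, 71(5):1815–1834, 2023.

## A Appendix: Error Analysis

Section A.1 bounds the effects of rounding and smoothing separately. Section A.2 proves the lower bound and is independent of A.1. Sections A.3 and A.4 prove the remaining theorems.

### A.1 The upper bound

In Lemmas 6 and 7 we may take $L$ to be smooth. Mollification preserves $\mathcal C$ and converges uniformly, and both conclusions pass to uniform limits.

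**Lemma 6** *Let $L\in\mathcal C$, let $r>0$ be fixed, and put $Y=\theta+rZ$. If $w=v_0+\langle v,Z\rangle$ with $v_0^2+|v|^2\le1$, then*
$$\big|E\big[w\,(L(\Pi(Y))-L(Y))\big]\big|\le C\sqrt N/r .$$

**Proof:** For $r<1$, use $|L(\Pi(Y))-L(Y)|\le\sqrt N$ and $E|w|\le1$. From now on let $r\ge1$.

*One coordinate.* Let $\psi$ be smooth, convex and 1-Lipschitz on $\mathbb R$. The function $\mu(y)=E\lfloor y+U\rfloor-y$ has period one, and its mean over a period is $EU-\frac12=0$. Hence $B(y)=\int_0^y\mu$ satisfies $|B|\le1$. By Taylor's formula,
$$E\psi(\lfloor y+U\rfloor)-\psi(y)=\psi'(y)\mu(y)+e(y),\qquad0\le e(y)\le\int_{y-1}^{y+1}\psi''.$$

Let $\phi$ be the standard normal density, let $z=(y-\theta_i)/r$, and let $l\in\{0,1\}$. Put
$$p(y)=r^{-1}\phi(z)z^l,\qquad P(y)=r^{-1}\phi(z)\cosh 2z .$$
Since $r\ge1$, we have $|p(y+t)|\le2P(y)$ for $|t|\le1$. Also $|p'|+|P'|\le Cr^{-2}\phi(z)e^{3|z|}$. Integration by parts and Fubini's theorem give
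$$\int p\psi'\mu=-\int B\,(p\psi''+p'\psi'),\qquad\int|p|\,e\le4\int P\psi'',\qquad\int P\psi''=-\int P'\psi'.$$
Since $\psi''\ge0$, these relations imply
$$\big|E\big[Z_i^l\big(\psi(\Pi_i(Y))-\psi(Y_i)\big)\big]\big|\le\frac Cr\,E\big[e^{3|Z_i|}|\psi'(Y_i)|\big].\tag{4}$$

*All coordinates.* For $t\in[0,1]$, let $S$ contain each index independently with probability $t$. Let $X^t$ be $Y$ with the coordinates in $S$ rounded, and put $\varphi(t)=E[wL(X^t)]$. This is a polynomial in $t$, and we must bound $\varphi(1)-\varphi(0)$.

Let $X^{t,i+}$ and $X^{t,i-}$ be $X^t$ with coordinate $i$ rounded and unrounded, respectively. Then
$$\varphi'(t)=\sum_iE\big[w\,(L(X^{t,i+})-L(X^{t,i-}))\big].$$
Write $w=w_i+v_iZ_i$, where $w_i$ is independent of $Z_i$, and put $K_i=(|w_i|+1)e^{3|Z_i|}$. Then $EK_i^2\le C$. Condition on the other coordinates and apply (4). For $t<1$, the $i$th term has absolute value at most
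$$\frac Cr\,E\big[K_i|\partial_iL(X^{t,i-})|\big]=\frac{C}{r(1-t)}\,E\big[\mathbf 1_{i\notin S}K_i|\partial_iL(X^t)|\big].$$
All partial derivatives are now evaluated at the same point. The Cauchy–Schwarz inequality and $|\nabla L|\le1$ yield
$$|\varphi'(t)|\le\frac{C}{r(1-t)}\Big(\sum_iE[\mathbf 1_{i\notin S}K_i^2]\Big)^{1/2}\le\frac{C\sqrt N}{r\sqrt{1-t}} .$$
Integrating over $t$ completes the proof. ■

**Lemma 7** *Let $L\in\mathcal C$, $r=\beta\rho$ and $\bar g=E[Zr^{-1}(L(\theta+rZ)-L(\theta))]$. Then, for all $y$,*
$$\langle\bar g,y-\theta\rangle\le L(y)-L(\theta)+2\kappa\beta\sqrt N .$$

**Proof:** Gaussian integration by parts gives $\bar g=E\nabla L(\theta+rZ)$. Put $\ell(t)=L(\theta+tZ)$. By convexity,
$$\langle\nabla L(\theta+rZ),y-\theta\rangle\le L(y)-\ell(r)+r\ell'(r)=L(y)-L(\theta)+\int_0^rt\,\ell''(t)\,dt .$$
Given $Z$, the last integral has expectation
$$\int_0^\infty t\,P(r>t)\,\ell''(t)\,dt\le\kappa\beta\int_0^\infty\ell''\le2\kappa\beta|Z| .$$
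Finally, $E|Z|\le\sqrt N$. ■

**Proof of Theorem 1:** Apply Lemma 6 conditionally on $\rho$, with $v_0=0$ and an arbitrary unit vector $v$. This gives
$$|g^\beta_\theta(L)-\bar g|\le C\sqrt N\,Er^{-2}\le C\sqrt N/\beta^2.\tag{5}$$
Together with Lemma 7, this proves (3). At a rest point, take $y$ to minimize $L$ on $\bar{\mathcal D}$. The left side of (3) is then nonnegative and $|y-\theta|\le W\sqrt N$, which gives the bound on $\mathcal E$.

Now truncate the Cauchy vector to $\Lambda=[-W,W]^N$. The mean of (1) becomes a positive multiple of $g^\beta_\theta(L)-E[\hat g\,\mathbf 1_{\eta\notin\Lambda}]$, and the multiple does not affect rest points. Outside $\Lambda$ we have $|\eta|>W\ge N$. Since $\beta\ge1$, the cost difference in (1) is then at most $\beta|\eta|+2\sqrt N\le3\beta|\eta|$ in absolute value. Hence
$$|\langle\hat g,v\rangle|\le3(N+1)|\langle Z,v\rangle|/|Z|\quad\text{when }\eta\notin\Lambda .$$
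Moreover, $P(\eta\notin\Lambda\mid Z)\le|Z|_\infty/W$, $E[\langle Z,v\rangle^2/|Z|^2]=|v|^2/N$ and $E|Z|_\infty^2\le C\log N$. For $|v|\le W\sqrt N$, Cauchy–Schwarz gives
$$|E[\langle\hat g,v\rangle\mathbf 1_{\eta\notin\Lambda}]|\le CN\sqrt{\log N}.$$
Taking $v=y-\theta$ proves the last assertion. ■

### A.2 The lower bound

We construct slowly varying test functions whose slope any accurate estimate must detect. On the lattice, they coincide with superpositions of rapidly oscillating functions that are constant along long lines. An accurate estimate must report almost no slope along those lines, and the two requirements conflict.

Move the centre of $\bar{\mathcal D}$ to the origin and put $R=W/2$. The box becomes $\mathcal B=[-R,R]^N$, and the lattice becomes $(\mathbb Z-R)^N$. Write $g$ for the mean estimate at the origin, and let
$$\varepsilon=\sup\{L(0)-L(y):L\in\mathcal C,\ g(L)=0,\ y\in\mathcal B\}.$$
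It suffices to show that $\varepsilon\ge cN^{2/3}W^{1/3}$. As $N\le W$, we may assume that $\varepsilon\le R/3$.

**Lemma 8** *After multiplying $g$ by an invertible matrix, every convex $\Gamma$-Lipschitz function $L$ satisfies*
$$|g(L)|\le2\Gamma,\qquad\langle g(L),y\rangle\le L(y)-L(0)+3\varepsilon\Gamma\quad(y\in\mathcal B).\tag{6}$$

**Proof:** If $g$ annihilates an affine function with gradient $p$, then $R|p|\le\varepsilon|p|$, so $p=0$. The affine functions form a space of dimension $N+1$, so $g$ has a nontrivial kernel on it. That kernel therefore consists exactly of the constants. Multiplying by an invertible matrix, which preserves the zeros of $g$, we can arrange that $g$ maps each affine function to its gradient.

Then $g$ annihilates $L-\langle g(L),\cdot\rangle$. By the definition of $\varepsilon$ and scaling,
$$\langle g(L),y\rangle\le L(y)-L(0)+\varepsilon(\Gamma+|g(L)|).$$
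If $g(L)\ne0$, the choice $y=Rg(L)/|g(L)|$ gives $|g(L)|\le\Gamma(R+\varepsilon)/(R-\varepsilon)\le2\Gamma$. Substituting this bound proves (6). ■

Say that $Q$ *controls $f$ with constant $\Gamma$* if $Q+f$ and $Q-f$ are convex and $\Gamma$-Lipschitz. In that case (6) gives $|g(f)|\le2\Gamma$. Suppose also that $f$ and $Q$ are constant along the direction of some $y\in\mathcal B$. Applying (6) to $Q\pm f$ at both $y$ and $-y$ gives
$$|\langle g(f),y\rangle|\le3\varepsilon\Gamma.\tag{7}$$

*The test functions.* Let $m$ be the largest power of two with $2m\le N$. Then $N/4<m\le R$. The rows of a normalized Sylvester–Hadamard matrix provide orthonormal vectors $d_1,\dots,d_m$, supported on coordinates $m+1,\dots,2m$, whose entries there are $\pm m^{-1/2}$. Put $u_k=\langle d_k,x\rangle$, and let $\mathbf e$ be the sum of the first $m$ coordinate vectors.

Fix a real even Schwartz function $\omega$ with $\omega(0)=1$ and Fourier transform supported in $[-1,1]$. Put $h(X,V)=\omega(X)\,V\omega(V)$. Then $h$ is odd in $V$, $\partial_Vh(0,0)=1$, and
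$$h(X,V)=\iint\hat h(\xi_1,\xi_2)e^{2\pi\mathrm i(\xi_1X+\xi_2V)}\,d\xi_1\,d\xi_2,$$
where $\hat h$ is smooth and supported in $[-1,1]^2$. For $\sigma\ge2\sqrt m$, define
$$H_k(x)=\sum_{i=1}^mh(x_i/\sigma,u_k/\sigma).$$

Let $q(t)=\sqrt{1+t^2}$, so that $q''(t)=(1+t^2)^{-3/2}$. Every second derivative of $h$ is bounded by $C\min\{q''(X),q''(V)\}$. For a large enough $C$, the functions $C(q(X)+q(V))\pm h$ therefore have diagonally dominant Hessians and are convex. It follows that
$$Q_k=C\sum_{i=1}^m\big(q(x_i/\sigma)+q(u_k/\sigma)\big)\quad\text{controls }H_k\text{ with constant }Cm/\sigma.\tag{8}$$
Likewise, for any signs $z_k\in\{-1,1\}$,
$$Q=\sum_kQ_k\quad\text{controls}\quad\sum_kz_kH_k\quad\text{with constant }Cm^{3/2}/\sigma.\tag{9}$$
For the constant in (9), note that these functions depend on $2m$ orthonormal coordinates, and each partial derivative is at most $Cm/\sigma$ in absolute value.

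**Lemma 9** *If $0<\tau\le1$ and $\tau\sigma\sqrt m\le R$, then*
$$\frac1m\sum_{k=1}^m\langle g(H_k),d_k\rangle\ge\frac m\sigma\Big(1-C\tau-\frac{C\varepsilon}{\tau\sigma\sqrt m}\Big).$$

**Proof:** Put $H_z=\sum_kz_kH_k$ and $y_z=\tau\sigma\sum_kz_kd_k$. Then $|y_z|\le R$, so $y_z\in\mathcal B$. Moreover,
$$H_z(0)=0,\qquad H_z(y_z)=m^2h(0,\tau)\ge m^2(\tau-C\tau^2),\qquad Q(y_z)-Q(0)\le Cm^2\tau^2.$$
Apply (6) to $Q-H_z$ at $y_z$, using (9), to obtain
$$\langle g(H_z),y_z\rangle\ge\langle g(Q),y_z\rangle+m^2(\tau-C\tau^2)-C\varepsilon m^{3/2}/\sigma .$$
Average over independent uniform signs. The term with $g(Q)$ vanishes, and the left side becomes $\tau\sigma\sum_k\langle g(H_k),d_k\rangle$. Now divide by $\tau\sigma m$. ■

**Lemma 10** *For each $k$,*
$$|\langle g(H_k),d_k\rangle|\le C\Big(\frac{\varepsilon\sigma}R+\frac{m^{3/2}}{\sigma^2}\Big).$$

**Proof:** For real $\delta$, define
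$$\chi_\delta(t)=(-1)^W\operatorname{Re}\int\hat h\big(\xi,\delta(\sigma+\xi)\big)\,(\sigma+\xi)\,e^{2\pi\mathrm i(1+\xi/\sigma)t}\,d\xi .$$
This vanishes unless $|\delta|\le2/\sigma$, and in that range $|\delta|\sqrt m\le1$.

For $t\in\mathbb Z-R$ we have $e^{2\pi\mathrm it}=(-1)^W$. For such $t$ and any real $u$, the substitution $\xi_1=\xi$, $\xi_2=\delta(\sigma+\xi)$ gives
$$\int\chi_\delta(t+\delta u)\,d\delta=h\Big(\frac t\sigma,\frac u\sigma\Big),\qquad\int\delta\,\chi_\delta(t+\delta u)\,d\delta=\frac1\sigma\,\tilde h\Big(\frac t\sigma,\frac u\sigma\Big).\tag{10}$$
Here $\tilde h$ is the real part of the inverse Fourier transform of $\xi_2(1+\xi_1/\sigma)^{-1}\hat h$. Its Schwartz seminorms are bounded uniformly in $\sigma\ge2$. Define $\tilde H_k$ from $\tilde h$ as $H_k$ was defined from $h$. The argument for (8) applies to it, so $|g(\tilde H_k)|\le Cm/\sigma$.

We can write $\chi_\delta(t)=\sigma\operatorname{Re}[e^{2\pi\mathrm it}\omega_\delta(t/\sigma)]$. The Fourier transform of $\omega_\delta$ is $(-1)^W(1+\xi/\sigma)\hat h(\xi,\delta(\sigma+\xi))$, so the Schwartz seminorms of $\omega_\delta$ are bounded uniformly in $\sigma$ and $\delta$. Therefore
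$$|\chi_\delta'(t)|+|\chi_\delta''(t)|\le C\sigma\,q''(t/\sigma).$$
Consequently,
$$f_\delta=\sum_{i=1}^m\chi_\delta(x_i+\delta u_k)\quad\text{is controlled by}\quad C\sigma^3\sum_{i=1}^mq\big((x_i+\delta u_k)/\sigma\big),$$
with constant $C\sigma^2(\sqrt m+|\delta|m)\le C\sigma^2\sqrt m$.

Both functions are constant along $y=R\sqrt m\,(d_k-\delta\mathbf e)$, and $y\in\mathcal B$. By (7),
$$|\langle g(f_\delta),d_k-\delta\mathbf e\rangle|\le C\varepsilon\sigma^2/R .$$
Integrate over $|\delta|\le2/\sigma$. The integral commutes with $g$, because the weights are summable and the $f_\delta$ are uniformly bounded. Since $g$ depends only on lattice values, (10) yields
$$\big|\langle g(H_k),d_k\rangle-\sigma^{-1}\langle g(\tilde H_k),\mathbf e\rangle\big|\le C\varepsilon\sigma/R .$$
The claim follows from $|g(\tilde H_k)|\le Cm/\sigma$ and $|\mathbf e|=\sqrt m$. ■

**Proof of Theorem 2:** By Lemmas 9 and 10, there is an absolute constant $C_0$ with
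$$1\le C_0\Big(\tau+\frac{\sqrt m}\sigma+\frac{\varepsilon}{\tau\sigma\sqrt m}+\frac{\varepsilon\sigma^2}{Rm}\Big).$$
Take $K=\max\{2,4C_0\}$, $\tau=1/K$ and $\sigma=K(R\sqrt m)^{1/3}$. Since $m\le R$, we have $\sigma\ge K\sqrt m$ and $\tau\sigma\sqrt m=R^{1/3}m^{2/3}\le R$, so these choices are admissible. The first two terms contribute at most $\frac12$. Hence
$$\frac12\le\frac{C_0(1+K^2)\,\varepsilon}{R^{1/3}m^{2/3}} .$$
As $R=W/2$ and $m>N/4$, the theorem follows. ■

### A.3 Small scales and heavy tails

For fixed $r>0$ and even $k\ge2$, let
$$\Phi_r(\theta)=E\big|\Pi_1(\theta+rZ)-\Pi_2(\theta+rZ)/k\big| .$$

**Lemma 11** *If $\theta_2=-k/2$, then $\Phi_r(\theta)-\Phi_r(0)\ge c/(1+r)-C/k$.*

**Proof:** Suppose first that $1+r>k$, so that $r>k/2$. By Lemma 6 in two dimensions with $w=1$, the value $\Phi_r(\theta)$ is within $C/r$ of $E|\theta_1-\theta_2/k+r(Z_1-Z_2/k)|$. The latter is minimized at $\theta=0$. Thus $\Phi_r(\theta)-\Phi_r(0)\ge-C/k$, which suffices because $1/(1+r)<1/k$.

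Now let $1+r\le k$. Put $X_t=\lfloor t+rZ_1+U_1\rfloor$ and $A(t)=E|X_t|$. The variable $\Xi=rZ_1+U_1-\frac12$ is a sum of independent symmetric unimodal variables, so its smooth density $p$ is symmetric and unimodal. We have
$$A(t)=\sum_{n\ge0}\big[P(\Xi>n+\tfrac12-t)+P(\Xi>n+\tfrac12+t)\big].$$
This function is even. It is nondecreasing for $t\ge0$, since there $p(n+\frac12-t)\ge p(n+\frac12+t)$. Further,
$$A(\tfrac12)-A(0)=\sum_{n\ge0}\Big(\int_n^{n+1/2}p-\int_{n+1/2}^{n+1}p\Big)=\int_0^\infty\operatorname{dist}(x,\mathbb Z)\,(-p'(x))\,dx,$$
where every summand and the last integrand are nonnegative. We bound this quantity in two ranges of $r$.

- Let $r\le\frac14$. Assumption (A2) gives $P(U>1-z)\le2z^+$, so $P(\Xi>\frac12)\le2rEZ_1^+\le\frac15$. The summand with $n=0$ is then at least $\frac1{10}$.
- Let $r>\frac14$. For $x\in[1+r,2+2r]$, the point $x-U+\frac12$ lies in $[r,12r]$. Hence $-p'(x)\ge c/r^2$ on this interval, and the integral is at least $c/r$.

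In both ranges, $A(\frac12)-A(0)\ge c/(1+r)$.

When $\theta_2=-k/2$, the variable $\Pi_2(\theta+rZ)/k$ has mean $-\frac12$ by symmetry, and it is independent of $X_{\theta_1}$. By Jensen's inequality and the integrality of $X_{\theta_1}$,
$$\Phi_r(\theta)\ge E|X_{\theta_1}+\tfrac12|=\tfrac12\big(A(\theta_1)+A(\theta_1+1)\big)\ge A(0)+\frac c{1+r}.$$
The last step holds because one of $|\theta_1|$ and $|\theta_1+1|$ is at least $\frac12$.

At the origin, $u=\Pi_2(rZ)/k$ is symmetric and $(Eu^2)^{1/2}\le(1+r)/k\le1$. Each atom of $X_0$ has mass at most $\min\{1,1/r\}\le2/(1+r)$. Therefore
$$\Phi_r(0)=E\max\{|X_0|,|u|\}\le A(0)+\frac2{1+r}E\big[|u|(2|u|+1)\big]\le A(0)+\frac6k .$$
Subtracting proves the lemma. ■

**Proof of Theorem 3:** The cost belongs to $\mathcal C$, and its minimum on $\bar{\mathcal D}$ is zero. Rounding commutes with integer translations, and $|x_1-x_2/k|$ is invariant under translation by $\theta^0$. Average Lemma 11 over $r=\beta\rho$, using $1+\beta\rho\le(1+\beta)(1+\rho)$. On the hyperplane $\theta_2=jk-k/2$ this gives
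$$F_\beta(\theta)-F_\beta(\theta^0)\ge\frac{c\,E[(1+\rho)^{-1}]}{1+\beta}-\frac Ck-\frac1{4k}.$$
The last term comes from the linear part of $L$. For a suitable $c_\rho$, the right side is positive whenever $1+\beta\le c_\rho k$.

A path from $\theta^0$ on which $F_\beta$ does not increase therefore stays in $\{\theta\in\bar{\mathcal D}:\theta_2\ge jk-k/2\}$. On this set $\theta_2\ge W-3k/2\ge W/2$, so $L\ge W/(4k^2)$. A minimizer of $F_\beta$ over this compact set lies off the hyperplane, and so is a local minimum on $\bar{\mathcal D}$. ■

**Proof of Theorem 4:** If $\kappa<\infty$, combine (3) with Theorem 2.

For the converse, suppose that $\mathcal E(g^\beta)\le C_1W^{1/3}$ along a sequence $W\to\infty$, for some $\beta=\beta(W)$. We show that $\kappa<\infty$.

Let $k$ be the least even integer with $1+\beta\le c_\rho k$. Local minima of $F_\beta$ are rest points, so Theorem 3 shows that either $k>W/3$ or $W/(4k^2)\le C_1W^{1/3}$. In both cases $\beta\ge c_1W^{1/3}$ for large $W$, where $c_1>0$ does not depend on $W$.

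Fix $t>0$ with $P(\rho>t)>0$. Put $d=\min\{t\beta,W/2\}$ and $L_0(x)=(W/2-d-x_1)^+$. At the centre of the box, the mean estimates for $L_0$ and for $x\mapsto x_1$ vanish in every coordinate except the first. By (5), their first coordinates are $-p+O(\beta^{-2})$ and $1+O(\beta^{-2})$, where
$$p=P(\beta\rho Z_1<-d)\in\big[\tfrac17P(\rho>t),\tfrac12\big].$$
The centre is thus a rest point of $L_0+\tilde p\,x_1$ for some $\tilde p=p+o(1)$. For large $W$ we have $0<\tilde p<1$, so this cost lies in $\mathcal C$. Its excess at the centre is at least $\tilde p\,d$. Hence
$$\big(\tfrac17P(\rho>t)-o(1)\big)\min\{c_1tW^{1/3},W/2\}\le C_1W^{1/3}.$$
Letting $W\to\infty$ gives $tP(\rho>t)\le7C_1/c_1$. As $t$ was arbitrary, $\kappa<\infty$. ■

### A.4 The constrained algorithm

**Proof of Theorem 5:** We insert (3) into the standard saddle-point argument of Nemirovski et al. [2009].

Conditional Jensen gives $E|s(\eta)|^2\le N$ and $E[|s(\eta)|^2|\eta|^2]\le E|Z|^4=N(N+2)$. The noiseless Lagrangian difference in (1) is at most $(1+\bar\lambda)(\beta|\eta|+2\sqrt N)$ in absolute value. Since $\beta\ge1$, Minkowski's inequality gives $E|\hat g_n|^2\le V_1^2$. Also $E|\hat G_n|^2\le V_2^2$.

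Let $y$ attain $J^*$. Projections are nonexpansive, so expanding squared distances and telescoping gives, for every $\lambda\in\Delta$,
$$\sum_n\langle\hat g_n,\theta_n-y\rangle\le\frac{NW^2}{2b}+\frac b2\sum_n|\hat g_n|^2,\qquad\sum_n\langle\hat G_n,\lambda-\lambda_n\rangle\le\frac{\bar\lambda^2}{2a}+\frac a2\sum_n|\hat G_n|^2.$$

Apply (3), conditionally on the past, to $(J+\langle\lambda_n,G\rangle)/(1+\bar\lambda)\in\mathcal C$. Since $G(y)\le0$, the first inequality yields
$$\frac1T\sum_nE\big[J(\theta_n)+\langle\lambda_n,G(\theta_n)\rangle\big]-J^*\le C(1+\bar\lambda)N^{2/3}W^{1/3}+\frac{W\sqrt N\,V_1}{\sqrt T}.$$

The errors $\xi_n=\hat G_n-G(\Pi(\theta_n))$ are martingale differences. They satisfy $E\langle\xi_n,\lambda_n\rangle=0$ and $E|\sum_n\xi_n|\le V_2\sqrt T$. Moreover, $|G(\Pi(\theta_n))-G(\theta_n)|_\infty\le\sqrt N$. The second inequality therefore yields
$$E\max_{\lambda\in\Delta}\frac1T\sum_n\langle G(\theta_n),\lambda-\lambda_n\rangle\le2\bar\lambda\sqrt N+\frac{2\bar\lambda V_2}{\sqrt T}.$$

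Add the last two displays and use the convexity of $J$ and of each $G_j$. Since $\max_{\lambda\in\Delta}\langle\lambda,G\rangle=\bar\lambda\max_jG_j^+$, this bounds the required quantity at the average of the $\theta_n$. The final rounding adds at most $(1+\bar\lambda)\sqrt N$. Both rounding terms are absorbed into $C(1+\bar\lambda)N^{2/3}W^{1/3}$. ■
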